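# The Critical Rank for Truncating Singular Values is $4n/9$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the truncated SVD of a noisy matrix can be improved by keeping more singular values than the rank of the signal. In the fixed-rank framework behind the hard threshold $4/\sqrt3$, it cannot. We let the rank $r$ be proportional to the matrix size and place no other condition on the signal. For $n$-by-$n$ matrices in white Gaussian noise, the answer changes at $r=4n/9$. Below this rank fraction, with probability tending to one uniformly over signals, every truncation beyond $r$ has larger squared error than truncation at $r$. Above it, there are signals for which the best truncation rank exceeds $r$ by a positive fraction of $n$. For $m$-by-$n$ matrices we find, in closed form, the critical rank above which truncation at $r$ can be improved by keeping more. The overshoot can be extreme: some square signals of rank $0.77n$ are best recovered by keeping all but $o(n)$ singular values. This is impossible below rank fraction $3/4$.

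## I. Introduction

An $m$-by-$n$ matrix $X$ of rank at most $r$ is observed as $Y=X+\sigma Z$, where $m\le n$ and $Z$ has independent standard Gaussian entries. Write the SVD of the data as $Y=\sum_{i=1}^m y_i\mathbf u_i\mathbf v_i'$, with $y_1\ge\dots\ge y_m$. The truncated SVD (TSVD) of rank $k$ and its loss are
$$\hat X_k=\sum_{i\le k}y_i\mathbf u_i\mathbf v_i',\qquad L_k=\|\hat X_k-X\|_F^2 .$$
Every hard thresholding rule for singular values selects one of $\hat X_0,\dots,\hat X_m$. Let $\hat k$ be a minimizer of $L_k$, that is, the best selection in hindsight.

Gavish and Donoho [1] showed that the natural choice $k=r$ is asymptotically inadmissible when $r$ is fixed. For square matrices it is dominated by thresholding at $(4/\sqrt3)\sqrt n\sigma$; see also Perry [2] and Shabalin and Nobel [3]. The improvement always goes in one direction: weak components among the first $r$ are discarded. Components beyond the $r$-th are asymptotically uncorrelated with the signal, so there is no reason to keep them. The same picture underlies the effective rank of Nadakuditi [4], and it persists in correlated noise [5].

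When $r$ is proportional to $n$, signal leaks into the components beyond the $r$-th. In this regime the minimax risk of soft thresholding is known [6], and so is the best shrinkage of singular values for a given signal spectrum [7]–[9]. To our knowledge, it has not been asked whether the true rank remains an upper bound on the right place to truncate.

### A. Questions

- *Question 1.* Can a truncation beyond the true rank beat truncation at the true rank? If so, how large must the rank be?
- *Question 2.* Can the best of all truncations lie beyond the true rank?
- *Question 3.* How far beyond can it lie?

### B. The critical rank

Let $\beta=m/n$ and $\rho=r/n$. For $1/5<\beta\le1$ put
$$\Sigma=1+\beta,\qquad Q=\tfrac14\sqrt{(5\beta-1)(5-\beta)},\qquad \rho_*(\beta)=\frac16\left(\Sigma+\frac{4Q^2}{\Sigma+4Q}\right).\tag{1}$$
For $\beta\le1/5$ put $\rho_*(\beta)=\beta$. We call $\rho_*(\beta)\,n$ the *critical rank*. For square matrices, $\rho_*(1)=4/9$.

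| $\beta$ | $\le0.2$ | 0.25 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\rho_*(\beta)/\beta$ | 1 | 0.918 | 0.837 | 0.719 | 0.637 | 0.578 | 0.498 | 0.444 |

*Table I. The critical rank as a fraction of the smaller dimension $m$.*

### C. Answers

- *Answer to Question 1.* It cannot when $\rho<\rho_*(\beta)$, whatever the signal (Theorem 1). It can whenever $\rho_*(\beta)<\rho<\beta$ (Theorem 2).
- *Answer to Question 2.* For square matrices it can at every rank fraction in $(4/9,1)$. For every $\beta\ge1/4$, the infimum of the rank fractions at which it can is again $\rho_*(\beta)$ (Theorem 2).
- *Answer to Question 3.* For square matrices, $\hat k=n-o(n)$ is possible when $\rho>0.764$ and impossible when $\rho<3/4$ (Theorem 3).

## II. Preliminaries and setting

### A. Scaling

We divide the data by $\sqrt n\sigma$ and work in the model $Y=X+W$ with $W=Z/\sqrt n$. Losses in the original model are $n\sigma^2$ times larger. Put
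$$\xi_k=\mathbf u_k'X\mathbf v_k=y_k-\mathbf u_k'W\mathbf v_k .$$
The rank-one matrices $\mathbf u_k\mathbf v_k'$ are orthonormal, so
$$L_k-L_{k-1}=y_k(y_k-2\xi_k).\tag{2}$$
Thus a component helps exactly when its *signal share* $\xi_k/y_k$ exceeds $1/2$. In the fixed-rank square case $\xi_k\approx\sqrt{(y_k^2-4)_+}$, and the share reaches $1/2$ at $y_k=4/\sqrt3$.

### B. Asymptotic framework and problem statement

We consider problems $Y_n=X_n+W_n$ under the following assumptions.

1. *Gaussian noise.* The entries of $W_n$ are independent $N(0,1/n)$.
2. *Proportional rank.* $X_n$ is nonrandom of rank at most $r=r_n$, and $r_n/n\to\rho\in[0,\beta)$.
3. *Aspect ratio.* $m=m_n\le n$ and $m_n/n\to\beta\in(0,1]$.

The singular values $x_1,\dots,x_r$ of $X_n$ are arbitrary. They need not be bounded, separated, or bounded away from zero. We want to know when $L_k\le L_r$ is possible for some $k>r$.

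Almost surely $\|W_n\|\le3$ for large $n$, where $\|\cdot\|$ is the operator norm. By Weyl's inequality and (2), we then have
$$y_k\le3\quad\text{and}\quad|L_k-L_{k-1}|\le9y_k\qquad(k>r).\tag{3}$$

## III. Results

### A. Below the critical rank

**Theorem 1 (Extra components hurt).** *Let $\rho<\rho_*(\beta)$ and $\varepsilon>0$. With probability tending to one, uniformly over all $X_n$ of rank at most $r$,*
$$L_k>L_r\quad\text{for all }k>r,\qquad L_k>L_{k-1}\quad\text{for all }r<k\le(1-\varepsilon)m .$$
*In particular $\hat k\le r$.*

There is no $o(n)$ slack in this bound on $\hat k$. The theorem covers all hard thresholds at once, including data-dependent ones. If a subcritical upper bound $r$ on the rank is known, capping the number of retained components at $r$ does not increase the loss, with probability tending to one.

### B. Above the critical rank

**Theorem 2 (The critical rank is sharp).** *Let $\rho_*(\beta)<\rho<\beta$. There are signals $X_n$ of rank exactly $r$ and a constant $c>0$ such that, almost surely for large $n$:*

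1. *$\min_{k>r}L_k\le L_r-cn$.*
2. *If $\beta-\rho\ge(1-\rho)/50$, then also $\hat k\ge r+cn$.*

The condition in part 2 always holds for square matrices. For each $\beta\ge1/4$ it holds when $\rho$ is slightly above $\rho_*(\beta)$; see the end of the proof.

### C. The size of the overshoot

**Theorem 3 (Keeping almost everything).** *Let $\beta=1$.*

1. *If $\rho<3/4$, no sequence of signals has $\hat k/n\to1$ in probability.*
2. *If $\rho>\sqrt3/(4-\sqrt3)\approx0.7637$, there are signals of rank $r$, with all nonzero singular values equal, for which $\hat k/n\to1$ almost surely.*

## IV. Discussion

### A. The extremal signal

Take a square signal whose $r$ nonzero singular values all equal $x$. For large $x$, the data singular values form two clusters, of sizes $r$ and $n-r$. At one value of $x$ the clusters just touch, at a cusp of the limiting density. The construction in the proof of Theorem 2 shows that the signal share $\kappa$ of component $r+1$ is then determined by
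$$\rho=\frac{16\kappa^3}{16\kappa^3+3\kappa+1}.$$
The share grows like the cube root of $\rho$. It is about $9\%$ at $\rho=0.01$, one half at $\rho=4/9$, and one at $\rho=4/5$.

At $\rho=4/9$ the cusp lies at $y=4/3$ and the signal level is $x=\sqrt3$. This is also the least favorable level for the optimal hard threshold in [1]. The main work in Theorem 1 is to show that no other signal spectrum, and no other position beyond the rank, reaches a share of one half at a smaller rank fraction.

### B. Relation to known overlap formulas

The limiting function $\xi(y)$ used below is the known oracle shrinker [7]–[9]. Convergence of individual overlaps, with an optimal rate and for general entries, is proved in [10] in the interior of the spectrum for square matrices and bounded signals. We need it also at edges, cusps and outliers, for unbounded signals. Lemma 3 gives this in Gaussian noise, without a rate. Its proof moves one singular value at a time, a device familiar from large deviations of extreme eigenvalues [11]. Lemma 4 plays the role of the exact separation theorems [12], [13], which assume bounded signals.

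## V. Proofs

Put $p=\beta-\rho>0$, $q=1-\rho$ and $\gamma=q-p=1-\beta$. Call a signal sequence *convergent* if $n^{-1}\sum_{i\le r}\delta_{x_i^2}$ converges weakly on the compact space $[0,\infty]$. The limit $\mu$ has mass $\rho$. Every sequence has a convergent subsequence, and Lemmas 1–7 concern convergent sequences. Integrands are extended to $\infty$ by continuity. Define
$$S(w)=\int\frac{d\mu(t)}{w-t},\qquad\zeta(w)=w\,(1+S(w)),\qquad T(w)=\frac{(p+\zeta(w))(q+\zeta(w))}{w}.$$

### A. The limiting spectrum

We use the following results of Dozier and Silverstein [14], [15], in rescaled form. Let $H$ be a nonzero finite measure on $[0,\infty)$ and let $\gamma\ge0$. For $\tau$ in the upper half-plane $\mathbb C^+$, the equation
$$G=(1-G)\int\frac{dH(t)}{w-t},\qquad w=\tau(1-G)^2-\gamma(1-G),\tag{4}$$
has exactly one solution with $\operatorname{Im}G<0$ and $\operatorname{Im}(\tau G)\le0$. The solution is the Cauchy transform of an atomless measure on $[0,\infty)$ with the same mass as $H$. It extends continuously to $\tau>0$. If $n^{-1}\sum_{i\le m}\delta_{x_i^2}\to H$ weakly on $[0,\infty)$ and $\gamma=1-\beta$, this measure is the almost sure limit of $n^{-1}\sum_i\delta_{y_i^2}$. (When $H$ is concentrated at $0$, this is the Marčenko–Pastur law.)

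**Lemma 1 (Limiting spectrum).** *Almost surely $n^{-1}\sum_i\delta_{y_i}$ converges weakly on $[0,\infty]$ to a nonrandom $\nu$ with no finite atoms and with $\nu(\{\infty\})=\mu(\{\infty\})$. For $z$ in the open first quadrant put*
$$g(z)=\int\frac{z\,d\nu(y)}{z^2-y^2},\qquad\omega_2=z-g,\qquad\omega_1=\omega_2-\frac\gamma z,\qquad w=\omega_1\omega_2 .$$
*Then $w\in\mathbb C^+$ and*
$$z\omega_1=p+\zeta(w),\qquad z\omega_2=q+\zeta(w),\qquad z^2=T(w).\tag{5}$$
*These functions extend continuously to $z=y>0$. There $\omega_j=a_j+ib$, with $a_1\le a_2$ and $b\ge0$, and $\nu$ has density $2b/\pi$.*

*Call $y>0$ a bulk point if $b>0$. At a bulk point, $w\in\mathbb C^+$ and (5) holds. Conversely, if $T(w_0)=y^2$ for some $w_0\in\mathbb C^+$ and $y>0$, then $y$ is a bulk point and $w(y)=w_0$.*

*Proof.* Let $H=p\delta_0+\mu|_{[0,\infty)}$. If $\mu(\{\infty\})=0$, convergence is part of the cited result.

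Otherwise, cap the singular values of $X$ at $K$. Let $R,\tilde R$ be the resolvents at $z$ of the Hermitian dilations of the original and capped data. Let $R_0,\tilde R_0$ be those of the two signals, and let $\mathbf W$ be the dilation of $W$. Then
$$R-\tilde R=(I+R\mathbf W)(R_0-\tilde R_0)(I+\mathbf W\tilde R),\qquad\|R_0-\tilde R_0\|\le\frac{2}{K-|z|}.$$
So the empirical version of $g(z)$ changes by $O(1/K)$, uniformly in large $n$. We let $K\to\infty$ in (4). This is legitimate because $\operatorname{Im}\omega_j\ge\operatorname{Im}z$ keeps $w$ away from $[0,\infty)$. Uniqueness identifies the limit with the solution for $H$.

With $\tau=z^2$ and $g=zG$, equation (4) rearranges to (5). We have $w\notin[0,\infty)$. Also $w<0$ is impossible, since it would make $z^2=T(w)$ real. As $w\sim z^2$ at infinity, connectedness gives $w\in\mathbb C^+$. At a bulk point, (5) persists by continuity, and a real $w$ would make $\omega_1$ real.

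For the converse, let $s(w)=p/w+S(w)$ and $G=s/(1+s)$. This $G$ solves (4) at $\tau=T(w)$. Both $\operatorname{Im}G$ and $\operatorname{Im}(TG)$ are negative near $w_0$. Since $T$ is an open map, there are points $w\to w_0$ with $T(w)\in\mathbb C^+$. Uniqueness and continuity finish the proof. ∎

For $y>0$ define
$$A=a_1+a_2,\qquad h(y)=2\operatorname{Re}g(y)+\frac\gamma y=2y-A,\qquad\xi(y)=y-h(y),\qquad N(y)=\nu((y,\infty]).$$
On an interval free of $\nu$-mass,
$$h(y)=\int\Big(\frac1{y-y'}+\frac1{y+y'}\Big)d\nu(y')+\frac\gamma y\quad\text{is decreasing.}\tag{6}$$
At a bulk point put $\theta_j=\arg\omega_j$, $\psi(t)=\arg(t-\bar w)$, and
$$(\Lambda,B,C)=\int\frac{(1,\,t,\,t^2)}{|w-t|^2}\,d\mu(t).$$
When $B>0$ put $D=B/\Lambda$. By Cauchy–Schwarz, $C\ge BD$.

**Lemma 2 (Identities in the bulk).** *At a bulk point, $A>0$, $y=(1-B)A$, and*
$$p=(1-B)|\omega_1|^2-\Lambda|w|^2,\quad q=(1-B)|\omega_2|^2-\Lambda|w|^2,\quad\rho=\Lambda|w|^2-2B\operatorname{Re}w+C,\tag{7}$$
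$$\pi\,(N(y)-\rho)=p\theta_1+q\theta_2-\int\psi\,d\mu-(1-2B)Ab .\tag{8}$$
*In particular $\xi(y)/y=B/(1-B)$, so $\xi(y)>y/2$ if and only if $B>1/3$.*

*Proof.* We have $\operatorname{Im}w=Ab>0$. Since $S(w)=\Lambda\bar w-B$, (5) gives
$$y\omega_1=p+\Lambda|w|^2+(1-B)w .$$
The imaginary part of this equation is $y=(1-B)A$. Its real part is then the formula for $p$. The formula for $q$ is obtained in the same way, and that for $\rho$ by expanding $|w-t|^2$.

For (8) we use a version of the log-determinant formula of [16]. In the first quadrant,
$$\int\arg(z^2-y^2)\,d\nu(y)=p\arg\omega_1+q\arg\omega_2-\gamma\arg z+\int\arg(w-t)\,d\mu(t)+\operatorname{Im}[(z-\omega_1)(z-\omega_2)].$$
Indeed, both sides are imaginary parts of analytic functions with derivative $2g$, because on the right the coefficients of $\omega_1'$ and $\omega_2'$ vanish by (5). The two sides also have the same limit along rays. Letting $z\to y$ gives (8). ∎

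### B. Individual components

**Lemma 3 (Uniform convergence of overlaps).** *For every compact interval $J\subset(0,\infty)$, almost surely*
$$\max_{i:\,y_i\in J}|\xi_i-\xi(y_i)|\to0 .$$

*Proof.* Give the singular triples uniformly random labels and signs. The Jacobian of the SVD is proportional to $\prod_{i<j}|y_i^2-y_j^2|\prod_iy_i^{n-m}$. Hence, given all singular vectors and all $y_j$ with $j\ne i$, the density $f_i$ of $y_i$ is proportional to $e^{nF_i}$, where
$$F_i(y)=\xi_iy-\frac{y^2}2+V_i(y),\qquad V_i(y)=\frac1n\sum_{j\ne i}\mathcal K(y,y_j)+\Big(1-\frac mn\Big)\log y,$$
and $\mathcal K(y,y')=\log\big(|y^2-y'^2|/(1+y'^2)\big)$.

The event $\{y_i\in J,\ f_i(y_i)<n^{-3}\}$ has probability at most $|J|n^{-3}$. By a union bound and Borel–Cantelli, almost surely none of these events occurs for large $n$. Fix a small $\delta>0$, and let $I$ be $[y_i,y_i+\delta]$ or $[y_i-\delta,y_i]$. Jensen's inequality gives, uniformly over $i$ with $y_i\in J$,
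$$F_i(y_i)\ge\frac1\delta\int_IF_i-o(1).\tag{9}$$

Let $V(y)=\int\mathcal K(y,y')\,d\nu(y')+\gamma\log y$. It is the boundary value of the real part of an analytic function with derivative $2g+\gamma/z$. Hence $V$ is $C^1$ and $V'=h$.

The average of $\mathcal K(\cdot,y')$ over $I$ is jointly continuous in the position of $I$ and in $y'\in[0,\infty]$. Therefore $\int_IV_i-\int_IV\to0$ uniformly. The kernel $\max(\mathcal K,-M)$ is jointly continuous as well, and by Dini's theorem the corresponding potentials decrease uniformly to $V$ on $J$ as $M\to\infty$. Therefore $V_i(y_i)\le V(y_i)+o(1)$ uniformly.

Substituting in (9), for the two choices of $I$, gives
$$|\xi_i-y_i+h(y_i)|\le\frac\delta3+\sup_{y\in J,\ |y'-y|\le\delta}|h(y')-h(y)|+o(1).$$
Let $\delta\to0$. ∎

Let $y_*=\min\{y>0:N(y)\le\rho\}$. It is finite by (3), and positive because $p>0$ and $\nu(\{0\})=0$.

**Lemma 4 (The first singular value beyond the rank).** *Almost surely $y_{r+1}\to y_*$.*

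*Proof.* Weak convergence gives $\liminf y_{r+1}\ge y_*$. For $\varepsilon>0$, let $k_n$ be the first index greater than $r$ with $y_{k_n}\le y_*+\varepsilon$. Then $k_n-r=o(n)$. It suffices to show that $y_{r+1}-y_{k_n}\to0$.

Let $y_k(\sigma)$ be the singular values of $X+\sigma W$ for $0\le\sigma\le1$. They are Lipschitz in $\sigma$ with constant $\|W\|$, and $y_k'(\sigma)=\mathbf u_k'W\mathbf v_k$ for almost every $\sigma$.

Apply Lemmas 1 and 3 to the signals $X/\sigma$. By Fubini's theorem, almost surely the following holds for almost every $\sigma$. The singular value distribution has a limit $\nu_\sigma$ without finite atoms. Moreover $y_k'(\sigma)-h_\sigma(y_k(\sigma))\to0$, uniformly over those $k$ with $y_k(\sigma)$ in a compact subset of $(0,\infty)$. Here $h_\sigma$ is continuous and, by (6), decreasing on intervals free of $\nu_\sigma$-mass.

Along any subsequence, extract uniform limits $f\ge f_-$ of $y_{r+1}(\cdot)$ and $y_{k_n}(\cdot)$. Both vanish at $\sigma=0$. For almost every $\sigma$ we have $\nu_\sigma([0,f_-(\sigma)])\ge p$, so $f_-(\sigma)>0$. Also $(f_-(\sigma),f(\sigma))$ carries no $\nu_\sigma$-mass, since $k_n-r=o(n)$. Dominated convergence now gives
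$$f(1)-f_-(1)=\int_0^1\big[h_\sigma(f(\sigma))-h_\sigma(f_-(\sigma))\big]\,d\sigma\le0 .\qquad∎$$

### C. Two inequalities

The next lemma turns the transcendental condition $N(y)\ge\rho$ into an algebraic one.

**Lemma 5 (Components beyond the rank).** *Let $0.47\le\kappa\le1/2$. At a bulk point with $N(y)\ge\rho$ and $B\ge\kappa/(1+\kappa)$,*
$$D>\operatorname{Re}w+\kappa A^2 .$$

*Proof.* Let $\chi(t)=|w-t|^2\psi(t)$. Then $\chi''=2\psi-\sin2\psi>0$. The measure $d\mu(t)/|w-t|^2$ has mass $\Lambda$ and mean $D$, so Jensen's inequality gives $\int\psi\,d\mu\ge\Lambda\chi(D)$. By (7) and (8), $\Phi(B,D)\ge0$, where
$$\Phi(B,D)=(1-B)\sum_j|\omega_j|^2\theta_j-B\,\frac{|w|^2(\theta_1+\theta_2)+\chi(D)}{D}-(1-2B)Ab .$$

We vary $B$ and $D$ with $\omega_1,\omega_2$ fixed. The function $\Phi$ is affine in $B$, and
$$\Phi(0,D)=\sum_j|\omega_j|^2(\theta_j-\sin\theta_j\cos\theta_j)>0 .$$
So $\Phi$ stays nonnegative when $B$ is lowered.

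For $B>0$, $\Phi$ is increasing in $D$. To see this, note that $t\chi'-\chi=(t^2-|w|^2)\psi-t\operatorname{Im}w$ increases on $(0,\infty)$ to the limit $\operatorname{Re}w\operatorname{Im}w$. This limit is less than $|w|^2\arg w=|w|^2(\theta_1+\theta_2)$.

Put $B_\kappa=\kappa/(1+\kappa)$ and $D_\kappa=\operatorname{Re}w+\kappa A^2$, and suppose that $D\le D_\kappa$. Then $\Phi(B_\kappa,D_\kappa)\ge0$. We show that this quantity is in fact negative.

With $\ell=2+1/\kappa$, let
$$c_1=\frac{D_\kappa}\kappa-|\omega_2|^2=a_1(a_1+\ell a_2)-(\ell-1)b^2,\qquad c_2=\frac{D_\kappa}\kappa-|\omega_1|^2=a_2(a_2+\ell a_1)-(\ell-1)b^2 .$$
Since $p>0$, (7) gives $|\omega_2|^2<D(1-B)/B\le D_\kappa/\kappa$. Thus $c_1>0$. As $a_1+\ell a_2>0$, it follows that $a_1>0$. Since $D_\kappa-\bar w=A(\kappa A+ib)$, we obtain
$$\frac{D_\kappa}{B_\kappa}\Phi(B_\kappa,D_\kappa)=\sum_jc_j(a_j^2+b^2)\arctan\frac b{a_j}-A^2(\kappa^2A^2+b^2)\arctan\frac b{\kappa A}-\Big(\frac1\kappa-1\Big)D_\kappa Ab .$$

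In each of the three arctangent terms use the identity
$$(a^2+b^2)\arctan\frac ba=ab+\int_0^b(b^2-x^2)\frac{a\,dx}{a^2+x^2}\qquad(a>0).$$
The terms outside the integrals add up to
$$b\Big[c_1a_1+c_2a_2-\kappa A^3-\Big(\frac1\kappa-1\Big)D_\kappa A\Big]=-2Ab^3=-3A\int_0^b(b^2-x^2)\,dx .$$
So the whole expression equals $\int_0^b(b^2-x^2)\mathcal J(x)\,dx$, where
$$\mathcal J(x)=\sum_j\frac{c_ja_j}{a_j^2+x^2}-\frac{\kappa A^3}{\kappa^2A^2+x^2}-3A .$$

The $j=1$ term is less than $(a_1+\ell a_2)a_1^2/(a_1^2+x^2)$, and the $j=2$ term is less than $a_2+\ell a_1$. Since $(1+\ell)A=3A+A/\kappa$, this gives
$$\mathcal J(x)<x^2\left[\frac{A/\kappa}{\kappa^2A^2+x^2}-\frac{a_1+\ell a_2}{a_1^2+x^2}\right]\le\frac{Ax^2}{A^2/4+x^2}\left[\frac1{4\kappa^3}-\frac{3\kappa+1}{2\kappa}\right].$$
The second inequality uses $a_1\le A/2\le a_2$ and $4\kappa^2\le1$. The last bracket is negative because $2\kappa^2(3\kappa+1)>1$ for $\kappa\ge0.47$. This is the desired contradiction. ∎

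**Lemma 6 (The critical rank).** *Let $\omega_1,\omega_2$ be nonzero with equal imaginary parts, and put $w=\omega_1\omega_2$ and $A=\operatorname{Re}(\omega_1+\omega_2)$. Suppose that (7) holds with $\Lambda=B/D$ and $D>0$, and that*
$$\tfrac13\le B<1,\qquad C\ge BD,\qquad D\ge\operatorname{Re}w+A^2/2 .$$
*Then $\beta>1/5$ and $\rho\ge\rho_*(\beta)$.*

*Proof.* Put
$$M=|\omega_1|^2+|\omega_2|^2,\qquad E=C-2B\operatorname{Re}w,\qquad c=\tfrac32(1-B)\in(0,1],\qquad d=E-\tfrac14(1-B)M .$$
Since $A^2=M+2\operatorname{Re}w$, we have $E\ge B(D-2\operatorname{Re}w)\ge BM/2$. Hence $d\ge0$.

By (7), $\beta=(1-B)|\omega_1|^2+E$ and $1=(1-B)|\omega_2|^2+E$. Therefore
$$\frac{5\beta-1}4=c|\omega_1|^2+d,\qquad\frac{5-\beta}4=c|\omega_2|^2+d,\qquad\Sigma=cM+2d,\qquad6E=\Sigma+4d .$$
So $\beta>1/5$, and $Q^2=c^2|w|^2+d(cM+d)$. Using $M\ge2|w|$, we get
$$Q\ge c|w|+d,\qquad Q^2\le c^2|w|^2+d\,\Sigma .$$
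Next, $BD\le E+2B|w|$ and $B\ge1/3$ give
$$cD\le\tfrac12(\Sigma+4d)+2c|w|\le\tfrac12(\Sigma+4Q).$$
Consequently
$$6\rho=6E+\frac{6B|w|^2}D\ge\Sigma+4d+\frac{4c^2|w|^2}{\Sigma+4Q}\ge\Sigma+\frac{4Q^2}{\Sigma+4Q}.\qquad∎$$

### D. Proof of Theorem 1

By passing to subsequences, it suffices to prove that the conclusions hold almost surely, for large $n$, along any convergent signal sequence. We first show that
$$\xi(y)<y/2\qquad\text{for all }0<y\le y_* .\tag{10}$$

Suppose that (10) fails at a point $y$ in the support of $\nu$. By the definition of $y_*$, this point is a limit of bulk points with $N>\rho$. Along these points the $\omega_j$ converge, and $B=1-y/A$ tends to a limit in $[1/3,1)$.

By (7), $|w|^2\ge pq$, and $\Lambda$ and $C$ stay bounded. Also $\Lambda\ge B^2/C$ stays away from zero. So along a subsequence $\Lambda$, $C$ and $D$ have positive finite limits. Lemma 5 applies eventually for each $\kappa\in[0.47,1/2)$. In the limit, therefore, $D\ge\operatorname{Re}w+A^2/2$. Lemma 6 now contradicts $\rho<\rho_*(\beta)$.

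Any other $y\le y_*$ lies in a gap of the support whose right endpoint is at most $y_*$. By (6), $\xi(y)-y/2=y/2-h(y)$ increases on the gap. This proves (10).

By (2), (10), continuity of $\xi$, and Lemmas 3 and 4, for each $\delta>0$ there is $c_\delta>0$ such that eventually
$$L_k-L_{k-1}\ge c_\delta\qquad\text{whenever }k>r\text{ and }y_k\ge\delta .$$
Since $\nu(\{0\})=0$, a small $\delta$ covers all $r<k\le(1-\varepsilon)m$. This is the second assertion.

For the first, note that $N(y_*/2)>\rho$. So the components with $k>r$ and $y_k\ge y_*/2$ add at least $c'n$ to the loss, for some $c'>0$. By (3), those with $y_k<\delta$ remove at most $9\delta n$. Choose $\delta<\min(c'/9,\,y_*/2)$. ∎

### E. Flat signals

Let $X_n$ have $r_0\le r$ singular values equal to $\sqrt D$, where $r_0/n\to\rho_0>0$. Let its other $r-r_0$ nonzero singular values equal $n$. Then
$$\mu=\rho_0\delta_D+(\rho-\rho_0)\delta_\infty,\qquad\zeta(w)=w+\frac{\rho_0w}{w-D},\qquad B=\frac{\rho_0D}{|w-D|^2},$$
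and this $D$ agrees with the earlier one. Define the gain
$$\Gamma(y)=\int_{(y,\infty)}x\,(2\xi(x)-x)\,d\nu(x).$$

The first $r-r_0$ components have $y_i\ge n-3$, so each of them lowers the loss. The others have $y_i\le\sqrt D+3$. Let $k(y)=\#\{i:y_i>y\}$. By (2), (3) and Lemma 3, almost surely
$$\frac{k(y)}n\to N(y),\qquad\frac{L_{r-r_0}-L_{k(y)}}n\to\Gamma(y),\tag{11}$$
uniformly for $0\le y\le\sqrt D+3$.

**Lemma 7 (Flat signals).**

1. *At an endpoint $y>0$ of a maximal interval of bulk points, $w$ is real and differs from $0$ and $D$. The value $N(y)$ is $\beta$, $\rho$ or $\rho-\rho_0$, according as $w<0$, $0<w<D$ or $w>D$.*
2. *Let $(y_0,y_1)$ be an interval of bulk points with $y_0\ge0$ and $N(y_1)=\rho-\rho_0$. If $B>1/3$ just above $y_0$ and $\Gamma(y_0)>0$, then $\Gamma(y)<\Gamma(y_0)$ for all $y>y_0$.*

*Proof.* For part 1, let $b\to0$ in Lemma 2. We have $B\le1$, $|\omega_1|^2\ge p$ and $a_2\ge A/2\ge y/2$. So $w\ne0,D$ and $\theta_2\to0$. The pair $(\theta_1,\psi(D))$ tends to $(\pi,0)$, $(0,0)$ or $(0,\pi)$ in the three cases. Now apply (8).

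For part 2, (7) gives
$$(1-B)^2|w|^2=\big(p+B|w|^2/D\big)\big(q+B|w|^2/D\big).$$
This determines $B\in[0,1)$ from $|w|$. In turn, $B$ and $|w|$ determine $w\in\mathbb C^+$, and hence $y$. So $y\mapsto|w|$ is continuous and injective on $(y_0,y_1)$, and therefore monotone.

Moreover, $B>1/3$ if and only if $4|w|^2>(3p+|w|^2/D)(3q+|w|^2/D)$. This holds on an interval of values of $|w|$. Hence $\{B>1/3\}$ is an initial segment of $(y_0,y_1)$. The function $\Gamma$ strictly decreases on that segment, is nondecreasing afterwards, and vanishes from $y_1$ on. ∎

### F. Proof of Theorem 2

*Choice of the signal.* Fix $\kappa>0$, and put $B=\kappa/(1+\kappa)$ and $\ell=2+1/\kappa$. For $0<a_1\le a_2$ put
$$P=a_1a_2,\qquad A=a_1+a_2,\qquad D=P+\kappa A^2,\qquad\rho_0=\frac{B(D-P)^2}{D}.$$
Choose $a_1,a_2$ so that
$$p=(1-B)a_1^2-\frac{BP^2}D=\frac BDa_1^3(a_1+\ell a_2),\qquad q=(1-B)a_2^2-\frac{BP^2}D=\frac BDa_2^3(a_2+\ell a_1).\tag{12}$$
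With $\vartheta=a_1/a_2$, the ratio of the right sides is $\vartheta^3(\vartheta+\ell)/(1+\ell\vartheta)$. This increases strictly from $0$ to $1$ on $(0,1]$. Both right sides are homogeneous of degree two. So (12) has a unique solution, which depends continuously on $\kappa$.

At $\kappa=1/2$, direct substitution gives
$$p+\rho_0=\frac{5a_1^2+a_2^2}6,\qquad q+\rho_0=\frac{a_1^2+5a_2^2}6,\qquad6\rho_0=\Sigma_0+\frac{4P^2}{\Sigma_0+4P},\tag{13}$$
where $\Sigma_0=a_1^2+a_2^2$.

We claim that $\rho_0<\rho$. Otherwise $\rho_0=\rho+\delta$ with $\delta\ge0$. Then $a_1^2=(5\beta-1)/4+\delta$ and $a_2^2=(5-\beta)/4+\delta$. Hence $\Sigma_0=\Sigma+2\delta$ and $P^2=Q^2+\delta(\Sigma+\delta)$. Now (13) gives $6\rho_0\le6\rho_*(\beta)+6\delta$, which contradicts $\rho>\rho_*(\beta)$.

We may therefore fix $\kappa$ slightly above $1/2$ with $\rho_0<\rho$. Take the flat signal with parameters $D,\rho_0$.

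*Part 1.* Put $y_0=(1-B)A$. At $w=P$ we have
$$p+\zeta=y_0a_1,\qquad q+\zeta=y_0a_2,\qquad\zeta'=1-B,\qquad\zeta''=-\frac{2(1-B)}{A^2}.$$
Hence $T(P)=y_0^2$, and at this point
$$(\log T)'=\frac{(1-B)A}{y_0P}-\frac1P=0,\qquad(\log T)''=-\frac2{A^2P}-\frac{A^2-2P}{A^2P^2}+\frac1{P^2}=0 .$$
So for $y\ne y_0$ close to $y_0$, the equation $T(w)=y^2$ has at least three roots near $P$, and at most two of them are real. By Lemma 1, every such $y$ is a bulk point, and $w(y)\to P$ as $y\to y_0$.

It follows that $\omega_j(y_0)=a_j$ and $\xi(y_0)=\kappa y_0>y_0/2$. Since $0<P<D$, Lemma 7 gives $N(y_0)=\rho$. For $y'$ slightly below $y_0$ we then have $N(y')>\rho$ and $\Gamma(y')>\Gamma(y_0)$. By (11), this proves part 1.

*Part 2.* By Lemma 7, the bulk interval starting at $y_0$ ends at a point $y_1$ with $N(y_1)=\rho-\rho_0$ and $w(y_1)>D$. On this interval $\operatorname{Im}w=Ab$ and $\operatorname{Im}\zeta=yb$. Thus
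$$\Gamma(y_0)=\frac1\pi\operatorname{Im}\int(2w-3\zeta(w))\,T'(w)\,dw,$$
taken along the arc $w(y)$ from $P$ to $w(y_1)$. The integrand is rational, with poles only at $0$ and $D$. The arc and its complex conjugate enclose $D$ but not $0$. With $e=w-D$,
$$\zeta'=1-\frac{\rho_0D}{e^2},\qquad T=w+\text{const}+\frac{pq}w+\frac{\rho_0(2D+p+q+\rho_0)}e+\frac{\rho_0^2D}{e^2}.$$
Therefore
$$\Gamma(y_0)=\operatorname*{Res}_{w=D}\,(2-3\zeta')T=\rho_0\Big[D-(p+q+\rho_0)-\frac{3pq}D\Big].$$

At $\kappa=1/2$, put $j=\vartheta+1/\vartheta$. By (12), the bracket equals
$$\frac{P^2}{3D}\left[13+j-\frac{j^2}2-\frac{4(17+4j)}{(j+4)^2}\right].$$
The ratio $\vartheta^3(\vartheta+4)/(1+4\vartheta)$ equals $7/375<1/50$ at $\vartheta=1/5$. So the hypothesis $p/q\ge1/50$ forces $2\le j<5.2$. In this range $13+j-j^2/2>4$, and the last fraction is below $3$. Thus the bracket is positive, and it remains so if $\kappa$ is close enough to $1/2$.

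Lemma 7 and (11) now give $\min_{k\le r}L_k\ge L_r-o(n)$. By part 1, some $k>r$ has $L_k\le L_r-cn$. By (3), the increments of the loss beyond $r$ are bounded. So $\hat k-r$ is at least a constant multiple of $n$. ∎

At $\rho=\rho_*(\beta)$, (13) holds with $\rho_0=\rho$ and $\vartheta^2=(5\beta-1)/(5-\beta)$. For $\beta\ge1/4$ this gives $\vartheta^2\ge1/19$, and so $p/q>0.026$. This justifies the remark after Theorem 2.

### G. Proof of Theorem 3

Here $p=q$ and $T(w)=w(1+s(w))^2$, with $s(w)=p/w+S(w)$. On $(-\infty,0)$ the function $s$ decreases from $0$ to $-\infty$. So $1+s$ has a simple zero $-\alpha<0$. For small $y>0$, the equation $T(w)=y^2$ has a root in $\mathbb C^+$ near $-\alpha$. By Lemma 1, all small $y$ are bulk points, and $w(y)\to-\alpha$ as $y\to0$. In this limit (7) becomes
$$p=(1-B)\alpha-\Lambda\alpha^2,\qquad\rho=\Lambda\alpha^2+2B\alpha+C .$$

*Part 1.* Pass to a convergent subsequence. If the limit of $B$ is at least $1/3$, then $1-B\le2\Lambda D$ and $C\ge\Lambda D^2$. Hence
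$$p\le\Lambda(2D\alpha-\alpha^2)\le\tfrac13\Lambda(\alpha+D)^2\le\tfrac13\rho,$$
which forces $\rho\ge3/4$.

So for $\rho<3/4$ we have $\xi(y)<y/2$ on some interval $(0,\delta]$ of bulk points. By (2), (3) and Lemma 3, discarding the components with $y_i\le\delta$ lowers the loss by order $n$ relative to $L_n$. By (3), every $k=n-o(n)$ has $L_k=L_n+o(n)$. Hence $\hat k/n\not\to1$.

*Part 2.* Take the flat signal with $r_0=r$, and first set $D=1/\rho$. Then $\alpha$ solves $p/\alpha+\rho/(\alpha+D)=1$, and the limit of $B$ is $(\alpha+D)^{-2}$. This limit exceeds $1/3$ if and only if
$$\frac{1-\rho}{\sqrt3-1/\rho}+\frac\rho{\sqrt3}<1,$$
which is the hypothesis $\rho>\sqrt3/(4-\sqrt3)$.

At an endpoint of a bulk interval with $w=xD$ and $0<x<1$, (7) would give
$$D=\frac px+\rho\,\frac{1+x}{(1-x)^2}>\frac px+\rho(1+3x)\ge\rho+2\sqrt{3p\rho}.$$
But $1/\rho<\rho+2\sqrt{3p\rho}$, because $p(1+\rho)^2<12\rho^3$ for $\rho\ge3/4$. So there is no such endpoint.

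Both conclusions persist when $D$ is slightly larger than $1/\rho$. For such $D$, Lemma 7 shows that the bulk is a single interval $(0,y_1)$. We have $B>1/3$ near $0$, and
$$\Gamma(0)=\lim\frac{L_0-L_n}n=\rho D-1>0 .$$
By Lemma 7, $\Gamma$ is maximized only at $0$. Now (11) gives $\hat k/n\to1$. ∎

## VI. Conclusion

In the fixed-rank theory, truncation at the true rank errs only by keeping too much. This remains true, for every signal, up to the critical rank (1). Above the critical rank it fails.

Some cases are not settled here. We do not treat the boundary $\rho=\rho_*(\beta)$ or non-Gaussian noise. When $\beta-\rho<(1-\rho)/50$, Theorem 2 shows that truncation at $r$ can be beaten from above, but it does not locate the global minimizer. Finally, the rank fraction at which $\hat k=n-o(n)$ first becomes possible for square matrices is only shown to lie between $0.75$ and $0.764$.
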